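\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rmq}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lel}{\lessapprox}
\newcommand{\gel}{\gtrapprox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Triangular Flows beyond the Donsker Regime:\\ Exact Rates, Radius Selection,\\ and the Critical Dimension}}
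\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback-Leibler estimator of a triangular flow is fitted over a smoothness ball, whose radius $M$ is usually only required to be large enough to contain the target. We determine its worst-case risk, up to logarithmic factors, as a function of both $M$ and the sample size $n$. The ball consists of flows with a periodic $s$-H\"older log-Jacobian, where $s=1$ and $d\ge3$, or $0<s<1$ and $d\ge4$. The risk is
\[
(Mn^{-s/d})^{\min(2,d/2)}+M^{-s}n^{-s(2-s)/d},
\]
so the best radius exceeds that of the target by a power of $n$. In the Lipschitz case, a suitable radius gives the minimax rate, up to logarithms, if and only if $d\le4$. This is twice the Donsker threshold. For $d\ge5$ the best rate is $n^{-4/(3d)}$, even if an oracle selects the radius after seeing the data. The proof treats the estimator as the solution of a nonlinear elliptic problem in the random medium formed by the sample.
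\end{abstract}

\section{Introduction}
A triangular flow describes a density $f$ through its Kn\"othe-Rosenblatt (KR) map, the increasing triangular map that pushes $f$ onto a simple source density \cite{knothe,rosenblatt}. The map is learned by minimizing an empirical Kullback-Leibler (KL) objective \cite{spantini}. Irons, Scetbon, Pal, and Harchaoui \cite{isph} analyzed this estimator over a ball of $s$-smooth maps of radius $M$. In dimension $d>2s$, where smoothness classes are no longer Donsker, they bound its risk by $n^{-s/d}$. This is polynomially slower than the minimax rate $n^{-2s/(2s+d)}$. Wang and Marzouk \cite{wm} later proved that the minimax rate is attained when $d<2s$.

Both analyses ask only that the ball contain the true map, and \cite{isph} leaves the selection of $M$ open. Entropy bounds deteriorate as $M$ grows, which suggests using the smallest admissible radius. They also suggest that $d=2s$ is the point at which the estimator stops being optimal. We show that both suggestions are wrong. In high dimension the estimator spends its smoothness budget on a small peak at each observation, and it oversmooths the signal in order to afford these peaks. A larger ball raises the peaks but reduces the oversmoothing.

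\paragraph{Contributions.}
We consider flows whose log-Jacobian is Lipschitz or H\"older. We find the worst-case risk of the KL estimator, up to logarithms, for all radii from a constant up to $n^{s/d}$, and we prove the upper bound in the uniform norm. This yields an explicit optimal radius which does not depend on the norm of the target. With that radius the estimator is minimax up to logarithms in dimension four, and also in dimension three in the Lipschitz case. From dimension five on, no rule for selecting the radius is minimax. The rates carry over to the KR map and its diagonal derivatives.

\section{Triangular Flows}

\paragraph{Kn\"othe-Rosenblatt rearrangement.}
Let the source $g$ be the uniform density on $[0,1]^d$. For a positive continuous density $q$ on the cube, let $q_k(x_k|x_{(k+1):d})$ be the conditional density of $x_k$ given the later coordinates. The KR map from $q$ to $g$ has components
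\[
S^q_k(x)=\int_0^{x_k}q_k(t|x_{(k+1):d})\,dt .
\]
Its Jacobian determinant is $\prod_kD_kS^q_k=q$. We write $S^*=S^f$ for the KR map of the target.

\paragraph{Kullback-Leibler objective.}
A change of variables gives $\KL(S^q\#f|g)=\KL(f|q)$. Let $X^1,\dots,X^n$ be i.i.d.\ with density $f$. Up to a term free of $S$, the sample version of this loss is
\begin{equation}\label{eq:obj}
-\frac1n\sum_{i=1}^n\sum_{k=1}^d\log D_kS_k(X^i).
\end{equation}

\subsection{Statistical estimator of the KR map}
We identify opposite faces of the cube, and $|x-y|$ denotes the Euclidean distance on the resulting torus.

\begin{definition}
For $0<s\le1$ and $M>0$, let $\cF(s,M)$ be the set of positive densities $q$ such that
\[
|\log q(x)-\log q(y)|\le M|x-y|^s\quad\text{for all }x,y.
\]
The KL estimator $S^{n,M}$ minimizes \eqref{eq:obj} over $\{S^q:q\in\cF(s,M)\}$. Its Jacobian determinant is denoted by $f_{n,M}$.
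\end{definition}

Thus $f_{n,M}$ is the maximum likelihood estimator over $\cF(s,M)$. It exists, is unique, and has the form $\log f_{n,M}(x)=\max_i\{a_i-M|x-X^i|^s\}$; see Lemma \ref{lem:structure}. The classes in \cite{isph,wm} constrain each component of the map separately. We constrain the log-Jacobian, which is the only feature of the map that enters \eqref{eq:obj}.

\section{Exact Rates of Convergence}\label{sec:rates}
The following assumptions are in force unless stated otherwise.

\begin{assumption}
The target $f$ belongs to $\cF(s,B)$ for a fixed $B>0$.
\end{assumption}

\begin{assumption}\label{ass:dim}
Either $s=1$ and $d\ge3$, or $0<s<1$ and $d\ge4$.
\end{assumption}

Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(d,s,B)$, and $n$ is larger than such a constant. We write $a\lel b$ if $a\le(\log n)^Cb$. An event holds \emph{with high probability} if it fails with probability at most $\exp(-c\log^2n)$. This property survives a union bound over polynomially many events. Set
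\[
\eps=Mn^{-s/d},\qquad h=h(M)=n^{-1/d}\eps^{-1/2},\qquad\alpha=\min(1,d/4),\qquad r(n,M)=\eps^\alpha+h^s .
\]

\begin{theorem}\label{thm:main}
Uniformly over $32B\le M\le n^{s/d}$,
\[
r(n,M)^2\;\lel\;\sup_{f\in\cF(s,B)}\E\,\KL(f|f_{n,M})\;\lel\;r(n,M)^2 .
\]
\end{theorem}

\begin{rmq}
The number $\eps$ is the height of the peaks of $\log f_{n,M}$, and $h$ acts as a bandwidth. A kernel estimator with this bandwidth has bias $h^s$ and standard deviation $(nh^d)^{-1/2}=\eps^{d/4}$. The peaks exceed this standard deviation exactly when $d>4$.
\end{rmq}

\paragraph{Uniform convergence.}
The upper bound holds in a stronger norm.

\begin{theorem}\label{thm:upper}
If $32B\le M\le n^{s/d}$, then with high probability
$\|\log f_{n,M}-\log f\|_\infty\lel r(n,M)$.
\end{theorem}

The key step concerns uniformly distributed data. We show that the H\"older constraint is then active only between points at distance $\lel n^{-1/d}$ (Proposition \ref{prop:slack}). Consequently the estimator can be tilted by a slowly varying function at a cost that is quadratic in the slope. The tilted estimators serve as barriers for a general target.

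\paragraph{Lower bounds.}
Let $M_n$ be the radius at which $\eps^\alpha=h^s$. That is,
\[
M_n=n^{s^2/((2+s)d)}\ \text{ if }d\ge4,\qquad M_n=n^{1/15}\ \text{ if }d=3 .
\]

\begin{theorem}\label{thm:lower}
There is a constant $C_*$ such that the following hold with $M_n^-=M_n(\log n)^{-C_*}$.
\begin{enumerate}
\item[(a)] For every $f\in\cF(s,B)$, with high probability, $\KL(f|f_{n,M})\gel\min(1,\eps)^2$ for all $M\ge2B$ simultaneously.
\item[(b)] For every $\bar M\in[32B,M_n^-]$ there is $f\in\cF(s,B)$ such that, with high probability, $\KL(f|f_{n,M})\gel h(\bar M)^{2s}$ for all $M\in(0,\bar M]$ simultaneously.
\item[(c)] If $d=3$, $f$ is uniform, and $M_n^-\le M\le n^{1/3}$, then $\E\,\KL(f|f_{n,M})\gel\eps^{3/2}$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} are proved in the Supplement.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w=\log(f_{n,M}/f)$. We have $\KL(f|f_{n,M})=-\int fw=\int f(e^w-1-w)$, which is $\lesssim\|w\|_\infty^2$. Since $\|w\|_\infty\lesssim M$ always, Theorem \ref{thm:upper} gives the upper bound. For $M\le M_n^-$ the lower bound is Theorem \ref{thm:lower}(b) with $\bar M=M$. For $M\ge M_n^-$ we have $r(n,M)\lel\eps^\alpha$, and we use part (a) if $d\ge4$ and part (c) if $d=3$.
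\end{proof}

\section{Radius Selection, Critical Dimension, Sobolev-Type Rates}

\paragraph{Radius selection.}
The radius $M_n$ requires no knowledge of $B$, and no other choice has a better exponent.

\begin{corollary}\label{cor:tuned}
The worst-case risk of $f_{n,M_n}$ is $\lel n^{-2/5}$ if $d=3$, and $\lel n^{-4s/((2+s)d)}$ if $d\ge4$. For $d\ge4$ there is $f\in\cF(s,B)$, depending on $n$, such that with high probability
\[
\inf_{M>0}\KL(f|f_{n,M})\gel n^{-4s/((2+s)d)} .
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:main}. For the lower bound, take $f$ from Theorem \ref{thm:lower}(b) with $\bar M=M_n^-$, and use part (a) for larger radii.
\end{proof}

\paragraph{Critical dimension.}
The minimax KL risk over $\cF(s,B)$ has order $n^{-2s/(2s+d)}$ \cite{yb}. The exponent $4s/((2+s)d)$ equals the minimax exponent for $d=4$ and is smaller for $d\ge5$. When $s=1$ and $d\le2$, the classical entropy bound \cite{bm} gives the minimax rate at a fixed radius, up to a logarithm if $d=2$. We therefore have a complete answer in the Lipschitz case.

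\begin{corollary}
Let $s=1$ and $d\ge1$. Some choice of radius, deterministic or data-dependent, makes the KL estimator minimax up to logarithmic factors if and only if $d\le4$.
\end{corollary}

The rates for $s=1$, with logarithms omitted, are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$d$ & risk at a fixed radius & $M_n$ & risk at $M_n$ & minimax risk\\
\midrule
$3$ & $n^{-1/3}$ & $n^{1/15}$ & $n^{-2/5}$ & $n^{-2/5}$\\
$4$ & $n^{-1/4}$ & $n^{1/12}$ & $n^{-1/3}$ & $n^{-1/3}$\\
$\ge5$ & $n^{-1/d}$ & $n^{1/(3d)}$ & $n^{-4/(3d)}$ & $n^{-2/(d+2)}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Sobolev-type rates.}
As in \cite{isph}, let $\|S\|_{H_f^{1,2}}^2=\sum_k\int(S_k^2+(D_kS_k)^2)f$. The next result transfers the bounds of Section \ref{sec:rates} to the map itself.

\begin{corollary}
Let $M\le n^{s/d}/\log^5n$ and $\Delta=S^{n,M}-S^*$. With high probability,
\[
\KL(f|f_{n,M})^{1/2}\lesssim\|\Delta\|_{H_f^{1,2}}\lesssim\max_k\big(\|\Delta_k\|_\infty+\|D_k\Delta_k\|_\infty\big)\lesssim\|\log f_{n,M}-\log f\|_\infty .
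\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:crude}, with high probability both densities and all their conditional densities are of order one. Then $\KL(f|f_{n,M})\lesssim\|f_{n,M}-f\|_2^2$ and $|f_{n,M}-f|\lesssim\sum_k|D_k\Delta_k|$. For the last inequality, if two log-densities differ by at most $\delta$, their conditional densities agree within a factor $e^{2\delta}$.
\end{proof}

\section{Discussion}

\paragraph{Related work.}
Birg\'e and Massart \cite{bm} showed, on a specially constructed class, that minimum contrast estimators can be suboptimal outside the Donsker regime. Kur, Gao, Guntuboyina, and Sen \cite{kggs} proved suboptimality for convex regression, while Han \cite{han} found non-Donsker models in which optimality persists. Kur, Putterman, and Rakhlin \cite{kpr} showed that suboptimality of least squares over convex classes is due to bias. Closest to our setting, the preprints \cite{supnorm,bias} prove that least squares with a fixed Lipschitz constant is suboptimal for $d\ge3$, and \cite{supnorm} identifies its worst-case uniform error as $n^{-1/(2d)}$. The case of fixed $M$ and $s=1$ in our theorems is the counterpart of those results for densities. Our contribution is the dependence on $M$, and with it the optimal radius and the threshold $d=4$.

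The proofs borrow several ideas. Lemma \ref{lem:structure} is a version of semi-discrete transport duality \cite{aha,gm}. Lemma \ref{lem:coercive} is a local quadratic growth bound for the Kantorovich functional; a global bound of this kind for the quadratic cost is due to Delalande and M\'erigot \cite{dm}. The level set iterations follow De Giorgi and Stampacchia \cite{stampacchia}. Lemma \ref{lem:poisson} combines an exponential inequality for Poisson functionals (see \cite{wu}) with the sprinkling idea from percolation. The estimator for uniform data plays the role of the massive corrector in stochastic homogenization \cite{go}. Proposition \ref{prop:slack} is a large-scale regularity estimate in the spirit of \cite{as} and, for random matching, \cite{gkt}, although its proof uses no homogenized equation.

\paragraph{Conclusion.}
Outside the Donsker regime, the radius of the hypothesis class acts as a smoothing parameter and should grow with $n$. Our results concern exact minimizers, periodic densities, and a Euclidean H\"older constraint on the log-Jacobian. We have not optimized the logarithmic factors, and we do not treat $s<1$ with $d\le3$. The argument relies on a comparison principle that is unavailable for $s>1$. We expect the critical dimension to be $4s$ for every integer $s$, but we have not proved this.

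\clearpage
\appendix

This Supplement proves Theorems \ref{thm:upper} and \ref{thm:lower}. Sec.~\ref{sec:notation} fixes notation, and Sec.~\ref{sec:det} contains the deterministic estimates. Secs.~\ref{sec:uniform} and \ref{sec:slack} study uniformly distributed data. Sec.~\ref{sec:upper} proves the upper bound and Sec.~\ref{sec:lower} the lower bounds.

\section{Detailed proofs}

\subsection{Rescaling and notation}\label{sec:notation}
Put $\Lambda=\log^2n$. The letters $\Gamma,\Gamma_0,\Gamma_1,\Gamma_2$ denote powers of $\log n$. The exponent of $\Gamma$ may change from one proof to the next.

Let $N$ be the power of two with $N^d\le n<(2N)^d$, and let $\T=\mathbb R^d/N\mathbb Z^d$. Let $\cH$ be the set of functions on $\T$ with $|u(x)-u(y)|\le|x-y|^s$. From now on
\[
\eps=MN^{-s},\qquad H=\eps^{-1/2},\qquad\beta=\min(d-2,2).
\]
This changes $\eps$ by a bounded factor. We have $h\asymp H/N$ and $\eps^\alpha=\eps H^{1-\beta/2}$.

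For a finite nonempty $\cX\subset\T$ with counting measure $\mu_\cX$, define
\begin{equation}\label{eq:problem}
u_\cX=\operatorname*{argmax}_{u\in\cH}\Big\{\ip{\mu_\cX}{u}-\eps^{-1}\int_\T e^{\eps u}\Big\},\qquad\rho_\cX=e^{\eps u_\cX},
\end{equation}
and put $\rho_\emptyset=0$. Brackets denote integration, and densities are identified with measures. The sample, multiplied by $N$, is a set $\cY\subset\T$ with intensity $\nu=nN^{-d}f(\cdot/N)\asymp1$. Optimizing over additive constants in \eqref{eq:problem} shows that $\rho_\cY=nN^{-d}f_{n,M}(\cdot/N)$.

Fix a compact interval $I\subset(0,\infty)$ containing $[\frac12\min\nu,2\max\nu]$ for all $f$ and $n$. We call $\cX$ \emph{regular} if each unit lattice cube contains at most $\Lambda$ points, and each dyadic cube $U$ with side in $[\Lambda,2\Lambda)$ contains between $|U|/C_0$ and $C_0|U|$ points. For $C_0$ large, the sample and every Poisson process with intensity between $\frac12\min I$ and $2\max I$ are regular with high probability. By stopping an i.i.d.\ sequence at Poisson times, we may also arrange that
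\begin{equation}\label{eq:depoisson}
\text{with high probability, $\cY$ is nested between Poisson processes of intensities $(1\pm n^{-2/5})\nu$.}
\end{equation}
For $\eps\lesssim1$ we have $\rho_\cX\lesssim\int\rho_\cX=\#\cX$. Exceptional events therefore contribute negligibly to the expectations below.

The letter $Q$ denotes a unit lattice cube, $3Q$ its concentric dilate, and $v_U$ the average of $v$ over $U$. Set
\[
\omega_Q(v)=\inf_{a\in\mathbb R}\int_{3Q}|v-a|,\qquad\cE(v)=\sum_Q\omega_Q(v)^2 .
\]
Adjacent cubes satisfy $|v_Q-v_{Q'}|\le\omega_Q(v)$. Hence the discrete Poincar\'e inequality gives, for a lattice cube $U$ of side $L$,
\begin{equation}\label{eq:poincare}
\int_U|v-v_U|\lesssim L\sum_{Q\subset U}\omega_Q(v).
\end{equation}

We use two facts about the level sets of a function $w\in2\cH$. Write $V(t)=|\{w>t\}|$. First, at most $V(t-C)$ cubes $Q$ are such that $3Q$ meets $\{w>t\}$. Second,
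\begin{equation}\label{eq:halving}
V(t+\tau)\le\tfrac12V(t-C)\ \text{ for all }t\ge t_0\quad\Longrightarrow\quad\max w\le t_0+C'(1+\tau)\log n .
\end{equation}
Indeed $V\le n$, and $V(t)<1$ forces $\max w\le t+C$.

\subsection{Deterministic estimates}\label{sec:det}

\begin{lemma}\label{lem:structure}
For every $\eps>0$, problem \eqref{eq:problem} has a unique solution $u$. There is a measurable map $T:\T\to\cX$ with $u(Tx)-u(x)=|x-Tx|^s$ and $T\#\rho=\mu$. Consequently
\begin{equation}\label{eq:flux}
\ip{\mu-\rho}{v}=\int\big(v(Tx)-v(x)\big)\rho(x)\,dx .
\end{equation}
If $\phi\in\cH$ and $G$ is nondecreasing, then
\begin{equation}\label{eq:sign}
\ip{\mu-\rho}{G(u-\phi)}\ge0 .
\end{equation}
Finally, $\int(\rho_\cX-\rho_\cY)_+\le\#(\cX\setminus\cY)$ for any two sets. In particular $\cX\subset\cY$ implies $u_\cX\le u_\cY$.
\end{lemma}

\begin{proof}
Existence and uniqueness follow from the Arzel\`a-Ascoli theorem, coercivity in the additive constant, and strict concavity. For $a\in\mathbb R^\cX$ let $u_a=\max_X(a_X-|\cdot-X|^s)\in\cH$. If $a=u|_\cX$, then $u_a\le u$ with equality on $\cX$, so $u=u_a$ by optimality. Since $u_{a'}(X)\ge a'_X$ for every $a'$, the vector $a$ maximizes $\sum_Xa'_X-\eps^{-1}\int e^{\eps u_{a'}}$. Let $Tx$ attain the maximum defining $u_a(x)$. Ties occur on a null set, because $|x-X|^s-|x-Y|^s$ is analytic and nonconstant on $\mathbb R^d\setminus\{X,Y\}$. Differentiating in $a_X$ gives $\rho(T=X)=1$.

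For $\phi\in\cH$ we have $(u-\phi)(Tx)\ge(u-\phi)(x)$, which gives \eqref{eq:sign}. Let $A=\{u_\cX>u_\cY\}$. Two applications of \eqref{eq:sign} give $\rho_\cX(A)\le\mu_\cX(A)$ and $\rho_\cY(A)\ge\mu_\cY(A)$. Subtracting proves the last claim.
\end{proof}

\begin{lemma}\label{lem:crude}
If $\cX$ is regular, then $\|\log\rho_\cX\|_\infty\lesssim1+\eps\Lambda^2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:sign} with $\phi=0$. Since $u$ oscillates by at most $C\Lambda$ on a cube of side $2\Lambda$,
\begin{align*}
e^{\eps t}|\{u>t\}|&\le\mu(u>t)\le C_0|\{u>t-C\Lambda\}|,\\
C_0^{-1}|\{u<-t-C\Lambda\}|&\le\mu(u<-t)\le e^{-\eps t}|\{u<-t\}| .
\end{align*}
Now use \eqref{eq:halving} for $\pm u$, starting at the level where $e^{\eps t}=2C_0$.
\end{proof}

Unless stated otherwise, we assume from now on that
\begin{equation}\label{eq:range}
(N\Lambda)^{-1}\le\eps\le\Lambda^{-2}.
\end{equation}
Then $H\le(N\Lambda)^{1/2}$, and $\rho_\cX\asymp1$ for regular $\cX$.

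\begin{lemma}\label{lem:coercive}
If $\cX$ is regular and $u_\cX-v\in\cH$, then $\cE(v)\lesssim\Lambda\ip{\mu_\cX-\rho_\cX}{v}$. The hypothesis holds for $v=G(u_\cX-\phi)$ whenever $\phi\in\cH$ and $G$ is nondecreasing and $1$-Lipschitz.
\end{lemma}

\begin{proof}
The map $(a,b)\mapsto a-G(a-b)$ is nondecreasing in each argument and commutes with adding a constant to both. It is therefore $1$-Lipschitz for the maximum norm, which proves the second statement.

Let $\Delta(x)=v(Tx)-v(x)$. For $F\in\{u,u-v\}$ put
\[
R_F(x,y)=F(x+y)-F(Tx)+|x+y-Tx|^s\ge0 .
\]
Then $R_u(x,0)=0$, $R_{u-v}(x,0)=\Delta(x)$, and
\[
v(x+y)-v(x)=R_u(x,y)-R_{u-v}(x,y)+\Delta(x).
\]
Concavity of $t\mapsto t^{s/2}$ gives $|z+y|^s+|z-y|^s\le2|z|^s+|y|^2|z|^{s-2}$. This remains true on the torus, by taking a shortest representative of $z$. Hence
\[
R_F(x,y)+R_F(x,-y)\le2\Delta(x)+\big[F(x+y)+F(x-y)-2F(x)\big]+|y|^2|x-Tx|^{s-2}.
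\]
Let $|y|_\infty\le3$, and integrate against a smooth cutoff equal to $1$ on $9Q$ and supported in $11Q$. The bracket contributes $O(|y|^2)$, as one sees by moving the second difference onto the cutoff. The last term contributes $O(\Lambda|y|^2)$, since $\cX$ is regular and $|z|^{s-2}$ is locally integrable. With $a=\int_{11Q}\Delta$ we obtain
\[
\int_{9Q}|v(x+y)-v(x)|\,dx\lesssim a+\Lambda|y|^2 .
\]
Split a shift $z$ with $|z|_\infty\le3$ into $m$ equal steps, and average over $z$. This gives $\omega_Q(v)\lesssim ma+\Lambda/m$ for every integer $m\ge1$. If $a\le\Lambda$, optimizing over $m$ gives $\omega_Q(v)^2\lesssim\Lambda a$. If $a>\Lambda$, the same bound holds because $\omega_Q(v)\lesssim1$. Sum over $Q$ and use \eqref{eq:flux}.
\end{proof}

Suppose that $\cX$ is regular and $v=G(u_\cX-u_\cY)$, with $G$ as in the lemma and $G(0)=0$. Then $\ip{\mu_\cY-\rho_\cY}{v}\le0$ by \eqref{eq:sign}, and $(\rho_\cX-\rho_\cY)v\ge0$. Therefore
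\begin{equation}\label{eq:two}
\cE(v)\lesssim\Lambda\ip{\mu_\cX-\mu_\cY}{v}.
\end{equation}

\begin{lemma}\label{lem:influence}
If $\cX,\cY$ are regular and $U$ is a dyadic cube of side $1\le L\le H$, then
\[
(\rho_\cX-\rho_\cY)_U\lel\eps L^{-\beta}\,\#(\cX\setminus\cY).
\]
\end{lemma}

\begin{proof}
Let $w=(u_\cX-u_\cY)_+$ and $k=\#(\cX\setminus\cY)$. Lemma \ref{lem:structure} gives $\eps\int w\lesssim k$, so we may assume $k\ge1$. For $v^\tau=\min(w,\tau)$, inequality \eqref{eq:two} yields
\[
\cE(v^\tau)+H^{-2}\int(v^\tau)^2\lesssim\Lambda k\tau .
\]
Apply the discrete Sobolev inequality with exponent $2d/(d-2)$ to the averages $v^\tau_Q$, on a cube of side $\asymp H$ containing $U$. H\"older's inequality then gives
\[
\sum_{Q\subset U}(v_Q^\tau)^2\lesssim L^2\Lambda k\tau .
\]
Taking $L=1$ and $\tau=\max w$ shows that $\max w\lesssim\Lambda k$. Hence $\cE(w)\lel k^2$.

Let $m_Q$ be a median of $w$ on $Q$. Then $w_Q\le m_Q+\omega_Q(w)$. If $\tau\le m_Q<2\tau$, then $v_Q^\tau\ge\tau/2$, so $m_Q\le8(v_Q^\tau)^2/\tau$. Summing over the $O(\log n)$ dyadic values of $\tau$ between $1/n$ and $\max w$, we get
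\[
\int_Uw\lel1+kL^2+L^{d/2}\cE(w)^{1/2}\lel kL^{d-\beta}.
\]
It remains to note that $\rho_\cX-\rho_\cY\lesssim\eps w$.
\end{proof}

\subsection{Fluctuations for uniform data}\label{sec:uniform}
Write $\E_\lambda$ for expectation under a Poisson process of constant intensity $\lambda$ on $\T$. Let $\nabla_yF(\cX)=F(\cX\cup\{y\})-F(\cX)$.

\begin{lemma}\label{lem:poisson}
Let $\lambda\in I$ and suppose that $|\nabla_yF|\le a$.
\begin{enumerate}
\item[(i)] If $\nabla_yF\ge0$ and $0<\delta<1$, then $\E_\lambda e^{\pm\delta F/a}\le\exp\big(\pm\frac\delta a\E_{\lambda(1\pm\delta)}F\big)$.
\item[(ii)] If $\nabla_yF=0$ for $y\notin A$ and $0<x\le|A|$, then $|F-\E_\lambda F|\lesssim a\sqrt{|A|x}$ with probability at least $1-2e^{-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\in[0,1]$, let $\cX_r$ be Poisson with intensity $\lambda r$. Let $F_r(\cX)=\E F(\cX\cup\mathcal Z)$, where $\mathcal Z$ is Poisson with intensity $\lambda'(1-r)$. Then
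\[
\frac d{dr}\E e^{tF_r(\cX_r)}=\E\Big[e^{tF_r(\cX_r)}\int\big(\lambda(e^{t\nabla_yF_r}-1)-\lambda't\nabla_yF_r\big)dy\Big].
\]
For $t=\pm\delta/a$ and $\lambda'=\lambda(1\pm\delta)$ the integrand is nonpositive, which proves (i). For $\lambda'=\lambda$ and $|t|a\le1$ the integral is at most $\lambda t^2a^2|A|$. Markov's inequality with $t=\pm a^{-1}\sqrt{x/|A|}$ proves (ii).
\end{proof}

In the next two propositions, $\cX$ is a Poisson process of intensity $\lambda\in I$. We write $\psi=u_\cX-\eps^{-1}\log\lambda$, so that $\rho=\lambda e^{\eps\psi}$.

\begin{prop}\label{prop:sup}
With high probability $\|\psi\|_\infty\le K$, for a deterministic $K\lel H^{1-\beta/2}$. In particular, $\|\rho-\lambda\|_\infty\lel\eps^\alpha$.
\end{prop}

\begin{proof}
\emph{Step 1: local averages.} We claim that with high probability, for all dyadic cubes $U$ of side $1\le L\le H$,
\begin{equation}\label{eq:averages}
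|\rho_U-\lambda|\lel H^{-1}L^{-\beta/2}.
\end{equation}
Let $a\lel\eps L^{-\beta}$ be the coefficient in Lemma \ref{lem:influence}, and define
\[
F(\cX)=\sup_{\cY\text{ regular}}\big((\rho_\cY)_U-a\,\#(\cY\setminus\cX)\big)_+ .
\]
Then $F$ is bounded, $0\le\nabla_yF\le a$, and $F(\cX)=(\rho_\cX)_U$ when $\cX$ is regular. Translation invariance and $\int\rho=\#\cX$ give $\E_{\lambda'}\rho(x)=\lambda'$. Thus $\E_{\lambda'}F=\lambda'+O(n^{-10})$ for $\lambda'\in[\lambda/2,2\lambda]$.

Let $\delta=\sqrt{a\Lambda}$. If $\delta>1/2$, then \eqref{eq:averages} follows from $\rho\asymp1$. Otherwise Lemma \ref{lem:poisson}(i) and Markov's inequality show that $|F-\lambda|\le3\lambda\delta$ with probability at least $1-2e^{-\lambda\Lambda}$. This proves \eqref{eq:averages}. The case $L=1$ also gives $\|\rho-\lambda\|_\infty\lel H^{-1}$.

\emph{Step 2: doubling $\eps$.} Suppose $2\eps\le\Lambda^{-2}$, and let $\psi',\rho'$ correspond to $2\eps$ and the same set $\cX$. Put
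\[
\xi=\rho'-\lambda e^{\eps\psi'}=\rho'-\sqrt{\lambda\rho'}=\tfrac12(\rho'-\lambda)+O\big((\rho'-\lambda)^2\big),\qquad\gamma=H^{-\beta/2}.
\]
By Step 1, $\|\xi\|_\infty\lel\gamma$, and $|\xi_U|\lel\gamma/L$ for dyadic cubes of side $1\le L\le H/2$. Expand $\xi$ into differences of its dyadic averages at consecutive scales, and apply \eqref{eq:poincare} to each difference. For $v\ge0$ this gives
\[
\Big|\int\xi v\Big|\lel\gamma\sum_Q\omega_Q(v)+\frac\gamma H\int v .
\]

Let $w=\psi-\psi'$ and $v=\min((w-t)_+,\tau)$, where $\tau=\Gamma\gamma H$ and $t\ge\tau$. By \eqref{eq:sign}, $\ip{\mu-\rho'}{v}\le0$. Also $\rho-\lambda e^{\eps\psi'}\ge c\eps t$ wherever $v>0$. Hence $\ip{\mu-\rho}{v}\le\int\xi v-c\eps t\int v$, and Lemma \ref{lem:coercive} gives
\[
\cE(v)+\eps t\int v\lel\gamma\,\cE(v)^{1/2}V(t-C)^{1/2}+\frac\gamma H\int v .
\]
For $\Gamma$ large the last term is absorbed, since $\eps t\ge\Gamma\gamma/H$. Young's inequality leaves $\eps\tau^2V(t+\tau)\lel\gamma^2V(t-C)$. As $\eps\tau^2=\Gamma^2\gamma^2$, we may apply \eqref{eq:halving} and obtain $\max w\lel\gamma H$. The function $-w$ is handled in the same way, with Lemma \ref{lem:coercive} applied to $\psi'$. Thus $\|\psi-\psi'\|_\infty\lel H^{1-\beta/2}$.

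After $O(\log n)$ doublings we reach $\eps\asymp\Lambda^{-2}$, where $\|\psi\|_\infty\lesssim\Lambda^2$ by Lemma \ref{lem:crude}. Summing the increments completes the proof.
\end{proof}

\subsection{The constraint is inactive at large scales}\label{sec:slack}

\begin{prop}\label{prop:slack}
With high probability, $|\psi(x)-\psi(y)|\le\frac14|x-y|^s+\Gamma_1$ for all $x,y\in\T$.
\end{prop}

\begin{proof}
For $d\ge4$ this follows from Proposition \ref{prop:sup}. Let $d=3$ and $s=1$. We compare $\psi$ with its translates. A translate solves the problem for a different set of points, so we first show how to pass from one set to the other.

\emph{Step 1: exchanging samples.} Let $\ell\in[\Lambda,N/8]$ be dyadic and put $\kappa=\ell^{4/5}$. For a union $A$ of $k\ge1$ closed dyadic cubes of side $\ell$, let $\chi=(1-\operatorname{dist}(\cdot,A)/\ell)_+$, with support $A^+$. Rounding on a grid gives a family $\mathcal N_A$ of functions on $A^+$ with $\log\#\mathcal N_A\lesssim k(\ell/\kappa)^3\log n$, which approximates within $\kappa/2$ every $\phi\in\cH$ bounded by $n$ on $A^+$.

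With high probability, the following holds for all $\ell$, $A$, $\sigma\in\mathcal N_A$, and all lattice translates $\mu',\mu''$ of $\mu$. For every $\phi\in\cH$ with $|\phi|\le n$ and $|\phi-\sigma|\le\ell$ on $A^+$, there is $\phi'\in\cH$ such that
\begin{equation}\label{eq:exchange}
|\phi'-\phi|\le\kappa\text{ on }A^+,\qquad\ip{\mu''-\lambda}{\chi(\phi'-\sigma)}\ge\ip{\mu'-\lambda}{\chi(\phi-\sigma)}-\Lambda k\ell^{14/5}.
\end{equation}
To see this, take $\sigma,\sigma'\in\mathcal N_A$ with $|\sigma-\sigma'|\le2\ell$ and consider, when the constraint set is nonempty,
\[
F(\mu)=\max\big\{\ip{\mu-\lambda}{\chi(\phi-\sigma)}:\phi\in\cH,\ |\phi-\sigma'|\le\kappa/2\text{ on }A^+\big\}.
\]
We have $|\nabla_yF|\le3\ell\,\mathbf 1_{A^+}(y)$. Lemma \ref{lem:poisson}(ii) with $x=k(\ell/\kappa)^3\Lambda$ gives $|F-\E F|\lesssim\Lambda^{1/2}k\ell^{14/5}$ with probability at least $1-2e^{-x}$. For given $\ell$ and $k$, there are $e^{o(x)}$ choices of $A,\sigma,\sigma'$ and of a translate. All translates have the same law, so a union bound gives $F(\mu'')\ge F(\mu')-\Lambda k\ell^{14/5}$ in all cases. Choosing $\sigma'$ within $\kappa/2$ of $\phi$ proves \eqref{eq:exchange}.

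We work on this event and that of Proposition \ref{prop:sup}. We also assume that $\cX$ is regular and that $|\mu(U)-\lambda|U||\le\Lambda|U|^{1/2}$ for all dyadic cubes of side at least one. Both properties hold with high probability.

\emph{Step 2: the induction.} Suppose that
\begin{equation}\label{eq:induct}
\psi(x+z)-\psi(x)\le\theta|z|+a\quad\text{for all }x,z,
\end{equation}
with $\theta\le1/4$ and $\Gamma_1\le a\le2K$. We will show that \eqref{eq:induct} then holds with $(\theta+C/\Lambda,a/2)$, if $\Gamma_1$ is large. Starting from $(0,2K)$ and repeating $O(\log n)$ times proves the proposition.

Let $L=a\Lambda$, and let $\bar\psi(x)$ be the average of $\psi$ over the cube of side $L$ centered at $x$. By \eqref{eq:induct}, $\psi$ is within $a$ of the $\theta$-Lipschitz function $\inf_y(\psi(y)+\theta|\cdot-y|)$. Hence $\bar\psi$ is $\theta'$-Lipschitz, where $\theta'=\theta+C/\Lambda\le1/2$ and $C\ge1$. Let $\ell$ be dyadic with $C_1L\le\ell<2C_1L$, for a large constant $C_1$. Since $\ell\lel H^{1/2}$, Proposition \ref{prop:sup} and \eqref{eq:induct} give
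\begin{equation}\label{eq:small}
\ell\|\rho-\lambda\|_\infty\lel\ell^{-2},\qquad|x-Tx|\le2a<\ell .
\end{equation}

\emph{Step 3: local transport cost.} Let $m$ be the maximum of $\int_U|x-Tx|\rho$ over dyadic cubes $U$ of side $\ell$. We claim that $m\lel\ell^3$. Let $\chi$ be the cutoff associated with a maximizing cube, and let $q=\psi-\bar\psi$. Then $|q|\lesssim L$ and $q(Tx)-q(x)\ge\frac12|x-Tx|$. By \eqref{eq:flux},
\[
\frac m2\le\int\chi(x)\big(q(Tx)-q(x)\big)\rho\le\ip{\mu-\rho}{\chi q}+C\frac L\ell m .
\]
The last term is absorbed when $C_1$ is large. The function $\chi q$ is $O(1)$-Lipschitz and supported in a cube of side $3\ell$. Expanding it in dyadic averages gives
\[
\ip{\mu-\lambda}{\chi q}\lesssim\sum_{\text{dyadic }1\le r\le\ell}(\ell/r)^3\,r\,\Lambda r^{3/2}\lesssim\Lambda\ell^3 .
\]
Together with \eqref{eq:small}, this proves the claim.

\emph{Step 4: comparison with a translate.} For $|z|\ge L$, \eqref{eq:induct} already gives the bound $\theta'|z|$. Rounding $z$ costs $O(1)$. It therefore suffices to fix $z\in\mathbb Z^3$ with $|z|\le2L$ and prove that
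\[
w:=\psi(\cdot+z)-\psi-\theta'|z|\le a/4 .
\]
Let $k(t)$ be the number of dyadic cubes of side $\ell$ that meet $\{w>t\}$, and let $\tau=a/\Lambda$. For $\Gamma_1$ large we have $\kappa\le\tau/8$. We will show that $k(t+\tau)\le k(t)/2$ for $t\in[a/8,a/4]$. This forces $k(a/4)=0$.

Let $A$ be the union of the $k=k(t)\ge1$ cubes, with cutoff $\chi$. Choose $\sigma\in\mathcal N_A$ within $\kappa/2$ of $\psi$. Let $\mu_z,\rho_z,T_z$ belong to the set $\cX-z$. Its solution is, up to an additive constant,
\[
\phi_1=\psi+w-t-\kappa .
\]
Apply \eqref{eq:exchange} to $\phi_1$, passing from $\mu_z$ to $\mu$, and call the result $\phi_1'$. Apply it again to $\phi_2=\min(\psi,\phi_1')$, passing from $\mu$ to $\mu_z$, and call the result $\phi_2'$. Both applications are allowed, since $|\phi_i-\sigma|\lesssim L$ on $A^+$.

Put $v=(\phi_1'-\psi)_+\mathbf 1_{A^+}$ and $q=\phi_2'-\phi_1$. Then
\[
(w-t-2\kappa)_+\le v\le(w-t)_+ .
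\]
In particular $v$ vanishes off $A$. Hence $\psi+v$ is locally $1$-Lipschitz, so it belongs to $\cH$. On $A^+$ we have $\phi_2=\phi_1'-v$. Adding the two instances of \eqref{eq:exchange} gives
\begin{equation}\label{eq:chain}
\ip{\mu-\lambda}{-v}\le\ip{\mu_z-\lambda}{\chi q}+2\Lambda k\ell^{14/5}.
\end{equation}

Since $\phi_2'\in\cH$, we have $q(T_zx)\le q(x)$. It follows that
\[
(\chi q)(T_zx)-(\chi q)(x)\le|\chi(T_zx)-\chi(x)|\min\big(|q(x)|,|q(T_zx)|\big).
\]
If the first factor on the right is nonzero, then by \eqref{eq:small} one of $x,T_zx$ lies in $A^+\setminus A$, where $|q|\le2\kappa$. Thus \eqref{eq:flux} and Step 3 give $\ip{\mu_z-\rho_z}{\chi q}\lesssim\kappa\ell^{-1}km\lel k\ell^{14/5}$. We have $v,|q|\lesssim\ell$ on $A^+$, so \eqref{eq:small} lets us replace $\lambda$ by $\rho$ on the left of \eqref{eq:chain} and by $\rho_z$ on the right. Lemma \ref{lem:coercive}, applied to $-v$, now yields
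\[
\cE(v)\lel k\ell^{14/5}.
\]

On the other hand, suppose a dyadic cube $U$ of side $\ell$ meets $\{w>t+\tau\}$. Then $v\ge\tau/2$ on a ball of radius $\tau/8$ in $3U$. The averages of $w$ over cubes of side $L$ are nonpositive, because $\bar\psi$ is $\theta'$-Lipschitz. So $v=0$ on another ball of radius $\tau/8$ in $3U$. Inequality \eqref{eq:poincare} and Cauchy-Schwarz give
\[
\sum_{Q\subset3U}\omega_Q(v)^2\gtrsim\tau^8\ell^{-5}\gel\ell^3 .
\]
Summing over $U$ shows that $k(t+\tau)\lel\ell^{-1/5}k(t)$. The hidden factor does not depend on $\Gamma_1$, and $\ell\ge\Gamma_1$. Hence $k(t+\tau)\le k(t)/2$ when $\Gamma_1$ is large.
\end{proof}

\subsection{Uniform convergence}\label{sec:upper}

\begin{lemma}\label{lem:barrier}
Let $\cX$ and $\cY$ be regular, $\lambda\in I$, $\psi=u_\cX-\eps^{-1}\log\lambda$, and $\phi=u_\cY-\eps^{-1}\log\lambda$. Assume that $\psi$ satisfies the inequality of Proposition \ref{prop:slack}. Let $W\in\frac14\cH$ be nonnegative and $p$-Lipschitz. The following hold for a suitable $\Gamma_0$.
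\begin{enumerate}
\item[(i)] If $\Omega=\{\phi>\psi+W\}$ and $\cY\cap\Omega\subset\cX$, then $\phi-\psi-W\le\Gamma_0(1+pH)$ on $\Omega$.
\item[(ii)] If $\Omega=\{\phi<\psi-W\}$ and $\cX\cap\Omega\subset\cY$, then $\psi-W-\phi\le\Gamma_0(1+pH)$ on $\Omega$.
\end{enumerate}
When $s=1$, the set $\Omega$ may be replaced by any one of its connected components.
\end{lemma}

\begin{proof}
We begin with (i). Let $T,\rho$ belong to $\cX$. Define
\[
\tilde\psi(x)=\max_{X\in\cX}\big(\psi(X)+W(X)-|x-X|^s\big),
\]
with maximizer $\tilde Tx$. Then $\tilde\psi\in\cH$ and $\tilde\psi(\tilde Tx)-\tilde\psi(x)=|x-\tilde Tx|^s$. The assumption on $\psi$ gives $|x-Tx|^s\le\frac43\Gamma_1$. Evaluating at $X=Tx$ and at $X=\tilde Tx$, we find
\[
-\tfrac13\Gamma_1\le\tilde\psi(x)-\psi(x)-W(x)\le\Gamma_1-\tfrac12|x-\tilde Tx|^s .
\]
So $|\tilde\psi-\psi-W|\le\Gamma_1$, and both maps move points by at most some $\Gamma_2$.

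We claim that for distinct $X,Y\in\cX$,
\begin{equation}\label{eq:margin}
\rho(T=X,\ \tilde T=Y)\lel p .
\end{equation}
On this set, $a=|x-X|$ and $b=|x-Y|$ are at most $\Gamma_2$, and $b^s-a^s$ lies in a fixed interval of length $|W(X)-W(Y)|\le p|X-Y|$. For given $a$, this confines $b$ to an interval of length $\lel p|X-Y|$. In the coordinates $(a,b)$, Lebesgue measure equals
\[
c_d\,\varrho^{d-3}\,\frac{ab}{|X-Y|}\,da\,db,
\]
where $\varrho\le\Gamma_2$ is the distance to the line through $X$ and $Y$. Since $d\ge3$, this proves \eqref{eq:margin}.

Let $w=\phi-\tilde\psi$ and $v=\min((w-t)_+,\tau)$, with $t\ge\tau\ge2\Gamma_1$. Wherever $v>0$, we are in $\Omega$ and $\phi-\psi\ge t/2$. Also $v(\tilde Tx)\le v(x)$, because $\tilde\psi+v\in\cH$. Set
\[
J=\int\big(v(x)-v(\tilde Tx)\big)\rho\ge0,\qquad Z=\int\big(v(Tx)-v(\tilde Tx)\big)\rho .
\]
The hypothesis gives $\ip{\mu_\cY}{v}\le\ip{\mu_\cX}{v}$, that is, $\ip{\mu_\cY-\rho_\cY}{v}+J+\ip{\rho_\cY-\rho}{v}\le Z$. By Lemma \ref{lem:coercive} and \eqref{eq:margin},
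\begin{equation}\label{eq:barrier}
\cE(v)+J+\eps t\int v\lel|Z|\lel p\sum_{X,Y\in\cX,\ |X-Y|\le2\Gamma_2}|v(X)-v(Y)| .
\end{equation}

Suppose first that $p\le1/\Gamma$, with $\Gamma$ large. By \eqref{eq:margin}, every cell $\tilde T^{-1}(X)$ has $\rho$-mass at least $1/2$. Replacing each $v(X)$ by the $\rho$-average of $v$ on its cell thus causes errors whose sum over $X$ is at most $2J$. Averages on nearby cells are compared by \eqref{eq:poincare} on a cube of side $\asymp\Gamma_2$. Hence the sum in \eqref{eq:barrier} is $\lel J+\sum_Q\omega_Q(v)$. Absorbing $J$ and using Young's inequality, we get
\[
\eps\tau^2V(t+\tau)\lel p^2V(t-C).
\]
Now suppose that $p>1/\Gamma$. Each term of the sum is $\lel1$, and it vanishes unless $X$ or $Y$ lies in $\{w>t\}$. The sum is then $\lel V(t-C)$, and the same inequality follows. In both cases we take $\tau$ to be $1+pH$ times a large power of $\log n$, and conclude by \eqref{eq:halving}.

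For (ii), define $\tilde\psi$ with $-W$ and put $w=\tilde\psi-\phi$. Now $J=\int(v(\tilde Tx)-v(x))\rho$ has a nonnegative integrand, and
\[
\ip{\mu_\cY-\rho_\cY}{-v}+J+\ip{\rho-\rho_\cY}{v}\le-Z .
\]
So \eqref{eq:barrier} holds again, and the rest is unchanged. If $s=1$, membership in $\cH$ is a local property. The proof then applies with $v$ and the level sets restricted to one component of $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\eps$ exceeds a fixed negative power of $\log n$, the result follows from Lemma \ref{lem:crude}. We may therefore assume \eqref{eq:range} and $\eps(K+2\Gamma_0)=o(1)$. Let $u=u_\cY$ be the rescaled estimator and $u_0=\eps^{-1}\log\nu$. Put
\[
R=\Gamma H,\qquad b=B/M+(K+2\Gamma_0)R^{-s}.
\]
Assumption \ref{ass:dim} gives $K\lel H^s$, so we can choose $\Gamma\ge4\Gamma_0$ with $b\le1/16$. Then $u_0\in b\cH$. Moreover $n^{-1/3}\lesssim\eps bR^s=o(1)$ and $\eps bR^s\lel r(n,M)$. It suffices to prove that $\|u-u_0\|_\infty\le8bR^s$.

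For each lattice point $x_0$, let
\[
\mathcal B=\{x:|x-x_0|^s\le4R^s\},\qquad\lambda=\nu(x_0)e^{5\eps bR^s}\in I .
\]
On $\mathcal B$ we have $\lambda\ge(1+n^{-2/5})\nu$. By \eqref{eq:depoisson}, there is a Poisson process $\cX$ of intensity $\lambda$ such that $\cY\cap\mathcal B\subset\cX$ with high probability. By a union bound, this inclusion, regularity, and Propositions \ref{prop:sup} and \ref{prop:slack} hold for all $x_0$ at once.

Suppose that $m=\max(u-u_0)>8bR^s$. Choose $x_0$ with $(u-u_0)(x_0)\ge m-C$, and define
\[
W(x)=m-8bR^s+4b\big(|x-x_0|^s-R^s\big)_+ .
\]
This function satisfies the hypotheses of Lemma \ref{lem:barrier} with $p=4bR^{s-1}$. In the notation of that lemma, $\phi=u-u_0(x_0)-5bR^s$. For $x\notin\mathcal B$,
\[
\phi(x)\le m+b|x-x_0|^s-5bR^s\le W(x)-5bR^s\le W(x)+\psi(x).
\]
Hence $\Omega\subset\mathcal B$, and Lemma \ref{lem:barrier}(i) applies. At $x_0$ it gives
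\[
3bR^s-K-C\le\Gamma_0(1+pH)\le\Gamma_0+bR^s .
\]
This contradicts $bR^s\ge K+2\Gamma_0$. The bound on $u_0-u$ follows in the same way from part (ii), with $\lambda=\nu(x_0)e^{-5\eps bR^s}$ and $\cX\cap\mathcal B\subset\cY$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
We use only the regularity of the sample $\cY$, and we do not assume \eqref{eq:range}. By Pinsker's inequality we may suppose that $\int|\rho-\nu|\le n/4$. For a small constant $\eta$, the $\eta$-neighborhood of $\cY$ then has $\rho$-mass at most $n/2$. Let $v=u-\eps^{-1}\log\nu$. Since $M\ge2B$, we have $v(Tx)-v(x)\ge\frac12|x-Tx|^s$. Since also $(\rho-\nu)v\ge0$,
\[
\ip{\mu-\nu}{v}\ge\ip{\mu-\rho}{v}\ge n\eta^s/4 .
\]
At each sample point, $v$ is within $\eta^s/8$ of its average over a ball of small constant radius. The left side is therefore at most $C\Lambda\int|v|+n\eta^s/8$, and so $\int|v|\gtrsim n/\Lambda$. In the original units, $w=\log(f_{n,M}/f)$ satisfies $\int f|w|\gtrsim\eps/\Lambda$. Finally, $e^w-1-w\ge G(|w|)$ for the convex function $G(t)=e^{-t}-1+t\gtrsim\min(t,t^2)$. Jensen's inequality completes the proof.
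\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $\bar H$ correspond to $\bar M$. Let $\ell\ge1$ be dyadic with $\bar H/(2\Lambda)<\ell\le\bar H/\Lambda$. Put
\[
A=\frac B{4\pi}\Big(\frac\ell N\Big)^s,\qquad\zeta(x)=\cos(2\pi x_1/\ell),\qquad f(x)=1+A\zeta(Nx).
\]
Then $f\in\cF(s,B)$, $n^{-1/3}\lesssim A=o(1)$, and $A\gel h(\bar M)^s$. Also $\int\nu\zeta=An/2$. By Pinsker's inequality, it suffices to show that $\int\rho_\cY\zeta=o(An)$ uniformly over $M\le\bar M$.

First fix $M\in[1/\Lambda,\bar M]$, so that \eqref{eq:range} holds and $H\ge\bar H$. Let $\lambda=n/N^d$. By \eqref{eq:depoisson}, with high probability $\cX^-\subset\cY\subset\cX^+$ and $\#(\cY\setminus\cX^-)\lesssim An$, where $\cX^\pm$ are Poisson with intensities $\lambda(1\pm2A)$. For $C_*$ large, Proposition \ref{prop:sup} gives $\rho_{\cX^\pm}=\lambda(1\pm2A)+o(A)$ uniformly on $\T$. By monotonicity, $w=u_\cY-u_{\cX^-}$ satisfies $0\le\eps w\lesssim A$. Hence
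\[
\rho_\cY=\lambda(1-2A)(1+\eps w)+o(A).
\]
Inequality \eqref{eq:two} gives $\cE(w)\lesssim\Lambda nA^2/\eps$. The function $\zeta$ has mean zero on each dyadic cube of side $\ell$, so \eqref{eq:poincare} yields
\[
\eps\Big|\int w\zeta\Big|\lesssim\eps\ell\sqrt{n\,\cE(w)}\lesssim An\,\Lambda^{1/2}\ell/H=o(An).
\]
This proves the claim for one $M$. A union bound extends it to a grid of mesh $n^{-3}$ in $[1/\Lambda,\bar M]$.

To fill the gaps, let $M<M'$, $\phi=\log f_{n,M}$, and $\phi'=\log f_{n,M'}$. The functional $\mathcal L(\phi)=\frac1n\sum_i\phi(X^i)-\log\int e^\phi$ is concave and vanishes at $0$. Hence
\[
\mathcal L(\phi)\ge\mathcal L(M\phi'/M')\ge(M/M')\mathcal L(\phi').
\]
Since $\mathcal L(\phi')\lesssim M'$, inequality \eqref{eq:sign} gives
\[
\KL(f_{n,M'}|f_{n,M})\le\mathcal L(\phi')-\mathcal L(\phi)\lesssim M'-M .
\]
Radii within $n^{-3}$ of each other thus give estimators within $o(A)$ in $L^1$.

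Finally, let $M<1/\Lambda$. Then $\rho_\cY\asymp1$, and shifting by half a period gives $|\int\rho_\cY\zeta|\lesssim n\eps\ell^s\lesssim MAn=o(An)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
If $H\le\Gamma$, part (a) suffices. Assume $H>\Gamma$ with $\Gamma$ large, and put
\[
\lambda=n/N^3,\qquad R_1=2\Gamma_0H,\qquad R=\Lambda R_1,\qquad\delta=R^{-3/2}.
\]
Let $\cX\subset\cX'\subset\cX''$ be Poisson processes. The outer two have intensities $\lambda$ and $\lambda(1+\delta)$. The middle one agrees with $\cX''$ on the ball of radius $R$ about $0$, and with $\cX$ elsewhere. By monotonicity and Proposition \ref{prop:sup}, with high probability $w=u_{\cX''}-u_{\cX'}$ satisfies $0\le w\lel H^{1/2}$.

Let $m_j$ be the maximum of $w$ on the ball of radius $R-jR_1$. For $|x|\le R-(j+1)R_1$, take $W=m_j|\cdot-x|/R_1$. If $w(x)>0$, the component of $\{w>W\}$ containing $x$ stays within distance $R_1$ of $x$, where $\cX'$ and $\cX''$ agree. Lemma \ref{lem:barrier}(ii) gives $m_{j+1}\le\Gamma_0+m_j/2$. Iterating, we find $w(0)\lesssim\Gamma_0$. For $\Gamma$ large we have $\eps\Gamma_0=o(\delta)$, and therefore
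\[
\E\rho_{\cX'}(0)\ge\E\rho_{\cX''}(0)-o(\delta)\ge\lambda+\lambda\delta/2 .
\]
The likelihood ratio of $\cX'$ with respect to $\cX$ has second moment $\exp(\frac43\pi\lambda\delta^2R^3)\lesssim1$. By Cauchy-Schwarz and translation invariance,
\[
\E\int(\rho_\cX-\lambda)^2\gtrsim n\delta^2 .
\]

Couple $\cX$ with the sample $\cY$ so that their symmetric difference has expected size at most $\sqrt n$. Lemmas \ref{lem:structure} and \ref{lem:crude} give $\E\int(\rho_\cX-\rho_\cY)^2\lesssim\sqrt n$. This is $o(n\delta^2)$, because $M\ge M_n^-$ implies $H\lel n^{2/15}$. Since $f_{n,M}\asymp1$ with high probability, we conclude that $\E\,\KL(f|f_{n,M})\gtrsim\delta^2\gel\eps^{3/2}$.
\end{proof}

\end{document}
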